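# The convex hull of the equivalence relations on $n$ points has $n^{(3/4+o(1))n^2}$ facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezdek and Harris asked for a complete characterization of the fuzzy relations that are convex combinations of hard equivalence relations. We show that the shortest characterization by linear inequalities on $n$ points has $\exp\big(\tfrac34n^2\log n+O(n^2\log\log n)\big)$ members. The same estimate holds when the number of classes is limited to any $c\ge2$, and for the number of proper faces of each dimension at least $n^2/\log n$. The case $c=2$ solves Ziegler's problem on the facets of the cut polytope, with the optimal exponent. The method also shows that two observers with $n$ binary measurements each have $n^{(3/2+o(1))n^2}$ tight Bell inequalities.

*Key Words:* Convex decompositions, Similarity relations, Clique partitioning polytope, Cut polytope, Facets.

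## 1. Introduction

Bezdek and Harris [1] proposed to cluster $n$ objects by writing a fuzzy similarity relation as a convex combination of members of $\mathscr R_n$, the set of hard equivalence relations. They showed that max-$\triangle$ transitivity, which is the triangle inequality for $1-r_{ij}$, suffices for such a decomposition when $n=3$ but not when $n>3$. They left open the characterization of $\operatorname{conv}(\mathscr R_n)$. This set later reappeared as the clique partitioning polytope of Grötschel and Wakabayashi [2], and as the set of similarities that admit locality sensitive hashing in the sense of Charikar [3]. Membership in it is NP-hard [4].

The shortest characterization by linear inequalities has one inequality for each facet. Our goal is to find its length. We prove that

$$\log\big(\text{number of facets of }\operatorname{conv}(\mathscr R_n)\big)=\tfrac34\,n^2\log n+O(n^2\log\log n),\tag{1}$$

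and that (1) remains true if only relations with at most $c$ classes are used, for any $c\ge2$.

For $c=2$ the polytope is a reflection of the cut polytope [5], of dimension $d=\binom n2$. Ziegler [6, Section 4.3] asked for a proof that it has more than $d^{\varepsilon d}$ facets for some $\varepsilon>0$. We know of no published solution. By (1) the number is $d^{(3/4+o(1))d}$. For comparison, every $d$-dimensional 0/1-polytope has $O((d-2)!)$ facets [7]. Superexponential examples were obtained by random constructions in [8, 9], and Castillo and Ferroni [10] recently built examples with $(d-O(\log d))!$ facets. Those constructions choose the vertex set, whereas here it is prescribed.

Estimate (1) amounts to about $n^{3/2}$ choices per coordinate, and these have two sources. A factor $n$ comes from attaching facets to permutations, as is also done in [10]. A further factor $\sqrt n$ comes from a triangular system of 0/1 vectors with large diagonal entries, of the kind used by Lindström [11] for coin weighing and by Håstad [12] for threshold gates. The main work is to obtain both factors from the same coordinates, using all but a vanishing fraction of the pairs of points.

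Section 2 translates the problem into one about quadratic functions, and Section 3 gives the upper bound. In Section 4 we show how a Boolean circuit can select vertices without introducing free coefficients. Section 5 contains the construction. Section 6 proves (1), its extension to faces of other dimensions, and its analogue for Bell inequalities.

## 2. Hard relations and quadratic functions

For $2\le c\le n$, let $\mathscr R_{n,c}$ be the set of equivalence relations on $[n]=\{1,\dots,n\}$ with at most $c$ classes. Thus $\mathscr R_{n,n}=\mathscr R_n$. We regard a relation as the vector $(r_{ij})_{i<j}$. The number of $j$-dimensional faces of a polytope $P$ is denoted by $f_j(P)$.

For a graph $G=(V,E)$, the *correlation polytope* $\operatorname{COR}(G)$ [5, 13] is the convex hull of the vectors

$$\big((\xi_v)_{v\in V},(\xi_u\xi_v)_{uv\in E}\big),\qquad \xi\in\{0,1\}^V.$$

It has dimension $|V|+|E|$. Its affine functions form the space $Q(G)$ spanned by $1$, the $\xi_v$, and the $\xi_u\xi_v$ with $uv\in E$. We identify a face with its vertex set $\Omega\subseteq\{0,1\}^V$, and use three standard facts [14].

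**(P1)** If $F\in Q(G)$ is nonnegative on a face $\Omega$, its zeros in $\Omega$ form a face. We call the passage to this face *imposing* $F$.

**(P2)** Let $\Omega$ be a face with more than one vertex. The nonnegative members of $Q(G)|_\Omega$ form a pointed polyhedral cone. The zero set of a generator of an extreme ray is a facet of $\Omega$.

**(P3)** In any polytope $P$, each facet of a face $\Omega$ is the intersection of $\Omega$ with a facet of $P$. Between two nested faces there are faces of all intermediate dimensions.

**Lemma 2.1.** *For $n\ge3$, $\operatorname{conv}(\mathscr R_{n,c})$ has dimension $\binom n2$ and has a face affinely isomorphic to $\operatorname{COR}(K_{n-2})$.*

**Proof.** For a relation with at most two classes put $\xi_v=r_{1v}$. Then

$$r_{uv}=1-\xi_u-\xi_v+2\xi_u\xi_v.\tag{2}$$

This is the usual isomorphism of $\operatorname{conv}(\mathscr R_{n,2})$ with $\operatorname{COR}(K_{n-1})$, and it gives the dimension. On the face $r_{12}=0$ of $\operatorname{conv}(\mathscr R_{n,c})$, transitivity gives $r_{1v}+r_{2v}\le1$ for all $v>2$. Requiring equality leaves exactly the relations with two classes that separate 1 from 2. Now apply (2). □

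## 3. An upper bound for the number of faces

We count faces by sums of vertices, in the spirit of Graham, Yao and Yao [15]. The sums are counted by Maurey's sampling argument [16].

**Theorem 3.1.** *Let $P$ be $\operatorname{conv}(\mathscr R_{n,c})$ or $\operatorname{COR}(K_{n,n})$, with $n\ge3$, and let $d=\dim P$. Then $P$ has at most $(Cn^{3/2})^d$ nonempty faces, where $C$ is an absolute constant.*

**Proof.** Give independent uniform signs to the classes of an equivalence relation, and let $\epsilon_i$ be the sign of the class of $i$. Then $r_{ij}=\mathbb E\,\epsilon_i\epsilon_j$. So in both cases $P$ lies in the convex hull of a set $\Lambda\subset[-1,1]^d$ with $|\Lambda|\le4^n$.

For each nonempty face choose $d+1$ vertices, repetitions allowed, that span it affinely. Let $Z\in\mathbb Z^d$ be their sum. The point $Z/(d+1)$ lies in the relative interior of the face, so $Z$ determines the face.

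Write $Z/(d+1)$ as the mean of a random member of $\Lambda$. The average of $n$ independent copies has expected squared distance at most $d/n$ from this mean. Hence every $Z$ lies in one of at most $4^{n^2}$ fixed balls of radius $(d+1)\sqrt{d/n}$. By comparison of volumes, each ball contains at most

$$\Big(\sqrt{2\pi e}\,\Big(\frac{d+1}{\sqrt n}+\frac12\Big)\Big)^d$$

integer points. Since $d=\Theta(n^2)$, the result follows. □

## 4. Faces described by circuits

It is known that circuits can be encoded in faces of correlation polytopes [17]. That alone does not produce many facets, because the new variables bring new coefficients, and an inequality may then split into a sum of simpler ones. In this section we remove those coefficients.

Let $\mathscr A$ be a set of *groups*, each consisting of $s$ binary *data variables*. The groups are partitioned into $m\ge2$ *colors*. A *code* is a pair $(S,y)$, where $S\subseteq\mathscr A$ contains one group of each color and $y$ assigns a word in $\{0,1\}^s$ to each color. It defines a *configuration* $x=(x^a)_{a\in\mathscr A}$ by

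$$x^a=y^{\operatorname{col}(a)}\quad(a\in S),\qquad x^a=0\quad(a\notin S).$$

A configuration is *thin* if at most one $x^a$ is nonzero.

Let $\mathscr C$ be a family of configurations containing all thin ones. It has *cost* at most $\tau$ if some circuit with at most $\tau$ nodes accepts exactly the codes of members of $\mathscr C$. The nodes are inputs, binary AND gates and NOT gates, and $S$ is given by its indicator vector $(S_a)$.

Let $\mathscr E$ be a set of pairs of groups of different colors. An *$\mathscr E$-form* is a function

$$W(x)=\sum_{ab\in\mathscr E}W_{ab}(x^a,x^b),$$

with each $W_{ab}$ bilinear. A *host graph* has as vertices the data variables and at least $\tau+2|\mathscr A|+2$ *control variables*. Each control variable is adjacent to all other vertices. Data variables in groups $a,b$ of different colors are adjacent exactly when $ab\in\mathscr E$. Adjacency within a color is arbitrary.

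**Theorem 4.1.** *If $\mathscr C$ has cost at most $\tau$ and $G$ is a host graph, then $\operatorname{COR}(G)$ has a face $\Omega$ such that*

*(i) projection to the data variables maps $\Omega$ onto $\mathscr C$;*

*(ii) the members of $Q(G)|_\Omega$ that vanish at all points with thin data are exactly the restrictions of $\mathscr E$-forms.*

**Proof.** Use one control variable for each node of the circuit. The relations $\zeta=\xi\xi'$ and $\zeta=1-\xi$ are enforced by imposing, respectively,

$$\xi\xi'-2\xi\zeta-2\xi'\zeta+3\zeta,\qquad(\xi+\zeta-1)^2.\tag{3}$$

Force the output to be 1. The circuit variables now describe an accepted code $(S,y)$ and are determined by it.

Take further control variables $\nu,\nu'$ and $t_a,t'_a$ for $a\in\mathscr A$, and set any unused ones to zero. We identify $t$ and $t'$ with subsets of $\mathscr A$. Impose, in this order,

$$t_a(1-S_a),\qquad \nu(m-|t|),\qquad \binom{|t|}2-\nu\binom m2,\tag{4a}$$

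$$t'_a(1-t_a),\qquad \nu'(|t|-|t'|),\qquad \binom{|t'|}2-\nu\nu'\binom m2.\tag{4b}$$

Each is nonnegative on the face left by its predecessors. Conditions (4a) say that $t\subseteq S$, with $t=S$ if $\nu=1$ and $|t|\le1$ if $\nu=0$. Conditions (4b) say that $t'\subseteq t$, with $t'=t$ if $\nu'=1$ and $|t'|\le1$ if $\nu'=0$. Finally use (3) to enforce $x^a=t'_a\,y^{\operatorname{col}(a)}$. None of these functions contains a product of two data variables, so all lie in $Q(G)$.

Let $\Omega$ be the resulting face. Call a point *full* if $\nu=\nu'=1$. The data of a full point is the configuration of its code, and all other points have thin data. This proves (i).

Every $\mathscr E$-form lies in $Q(G)$ and vanishes on thin data. Conversely, suppose that $F\in Q(G)$ vanishes at the points of $\Omega$ with thin data. Fix an accepted code and substitute $x^a=t'_ay^{\operatorname{col}(a)}$. Then

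$$F=P_0(\nu,t)+\sum_{a\in S}t'_aP_a(\nu,t)+\nu'L(\nu,t,t')+\sum_{\{a,b\}\subseteq S}P_{ab}\,t'_at'_b,\tag{5}$$

where $L$ is affine and the $P_{ab}$ are numbers. The coefficient $\kappa$ of $\nu$ in $L$ is that of $\nu\nu'$ in $F$, so it does not depend on the code.

The points with $\nu'=0$ show that, for every allowed $(\nu,t)$, we have $P_0(\nu,t)=0$ and $P_a(\nu,t)=0$ for $a\in t$. The points with $\nu'=1$, $\nu=0$ then show that $L(0,t,t)=0$ whenever $t\subseteq S$ and $|t|\le1$. Since $L$ is affine, $L(0,S,S)=0$, and so $L(1,S,S)=\kappa$. The value of $F$ at the full point is therefore $\kappa+\sum P_{ab}$.

Each $P_{ab}$ collects the monomials of $F$ with one factor in $(t'_a,x^a)$ and one in $(t'_b,x^b)$. Thus this value has the form

$$\Big(\kappa+\sum_{\{a,b\}\subseteq S}\kappa_{ab}\Big)+\sum_{a\in S}\Big(\sum_{b\in S\setminus\{a\}}L_{ab}(x^a)\Big)+W(x).\tag{6}$$

The numbers $\kappa_{ab}$, the linear forms $L_{ab}$ and the $\mathscr E$-form $W$ depend only on $F$. Keep $S$ and replace all words by zero. This code is accepted and has thin data, so the first bracket in (6) vanishes. Retaining only the word of $a$ shows in the same way that the bracket belonging to $a$ vanishes. Hence $F=W$ at all full points. At the other points both functions are zero. □

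## 5. A construction of many facets

We shall arrange the coefficients of an inequality in vectors of length $s$. For each vector and each $i\le s$, a *test* reads off which $i$ entries are largest, and also reads their sum to a precision of about $\sqrt s$ values. This distinguishes about $s!\,(\sqrt s)^s$ vectors. Each test needs its own free constant, as in the Cayley trick for Minkowski sums [18]. To keep the number of these constants small, one test will serve many vectors at once.

Let $s=2^\rho$. Index the positions of a word by the subsets $u\subseteq[\rho]$, and also number them $1,\dots,s$ in binary order. Unit vectors are written $e_u$ or $e_i$. Put

$$\hat x(I)=\sum_{u\subseteq I}(-1)^{|I\setminus u|}x(u).$$

By Möbius inversion $x=\sum_I\hat x(I)\varphi_I$, where $\varphi_I$ is the indicator of $\{u:u\supseteq I\}$. For a 0/1 word, $|\hat x(I)|\le s$. A *$J$-word* is a 0/1 word for which $x(u)$ depends only on $u\cap J$.

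**Lemma 5.1.** *If $x$ is a $J$-word, then $\hat x(I)=0$ unless $I\subseteq J$. If $J\ne\emptyset$, every integer from $0$ to $2^{|J|-1}$ equals $\hat x(J)$ for some $J$-word.*

**Proof.** If $v\in I\setminus J$, the terms for $u$ and $u\cup\{v\}$ cancel. To obtain the value $k$, choose $k$ of the sets $u\subseteq J$ with $|J\setminus u|$ even. Let $x(u)=1$ exactly when $u\cap J$ is one of them. □

Let $p\ge2$. The *main groups* are the points $a\in[p]^3$, with color $(a_1,a_2)$. There are four auxiliary colors. Colors $A$ and $B$ each have $g=\lceil7p^{5/2}\rceil$ groups, and colors $H$ and $H'$ each have one.

Let $\mathscr E$ be any set of pairs of groups of different colors that contains all pairs of types $AB$ and $HH'$. Let $\mathscr E_0$ consist of its pairs of main groups. We write these as $(a,b)$, with the color of $a$ lexicographically greater than that of $b$.

Two members of $\mathscr E_0$ are in the same *bundle* if they have the same sum $a+b$, the same squared length $\omega=\|a-b\|^2$, and the same truth value of $a_3\ge b_3$. There are at most $(2p)^3\cdot3p^2\cdot2=48p^5\le g^2$ bundles. We assign to each bundle $\gamma$ a different pair $(A_\gamma,B_\gamma)$ of groups of colors $A$ and $B$. This use of spheres follows Alon, Moitra and Sudakov [19].

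**Lemma 5.2.** *The pairs of a bundle are disjoint, and their groups all have different colors. Two of these groups that do not form a pair of the bundle have squared distance less than $\omega$.*

**Proof.** The pairs are antipodal pairs $(z+v,z-v)$ on one sphere of diameter $\sqrt\omega$. This gives disjointness and the second assertion. The vector $(v_1,v_2)$ is lexicographically positive, so a first member never has the color of a second member. Within the bundle $(v_1,v_2)$ determines $v_3$, by the length and the sign condition. Hence two first members, or two second members, also have different colors. □

Let $M$ be the least power of two with $M\ge32p^6s^5$, and put

$$\theta_i=4si(2s-i),\qquad\delta_i=\theta_i-\theta_{i-1}=4s(2s-2i+1).\tag{7}$$

The numbers $\delta_1>\dots>\delta_s>0$ are spaced $8s$ apart. For $(a,b)\in\mathscr E_0$ and $J\subseteq[\rho]$ with $|J|\ge2$, the *level* of the triple $(a,b,J)$ is

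$$\ell=\rho\|a-b\|^2+|J|.$$

A *test* is a triple $\sigma=(\gamma,J,i)$, where $\gamma$ is a bundle, $|J|\ge2$ and $i\in[s]$. Its level $\ell$ is the common level of the triples $(a,b,J)$ with $(a,b)\in\gamma$. Let $\mathscr C_\sigma$ consist of the configurations with the following properties.

- For each $(a,b)\in\gamma$, $x^a$ is a $J$-word with $k_a:=\hat x^a(J)\ge0$, and $x^b$ has exactly $i$ ones.
- The groups $A_\gamma$, $B_\gamma$ and $H'$ carry $e_J$, $e_i$ and $e_1$, respectively.
- The group $H$ carries the binary digits, least significant first, of
$$h(x)=M^\ell\sum_{(a,b)\in\gamma}(k_a^2+\theta_ik_a).$$
- All other groups are zero.

These are configurations by Lemma 5.2. The largest value of $h$ has $\beta=O(p^2\rho\log M)$ binary digits. We assume from now on that $s$ is large and that $3\beta\le s$.

Let $\mathscr C_0$ consist of the following configurations.

(a) All thin configurations.

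(b) Those with exactly two nonzero groups, at least one auxiliary, whose type is neither $AB$ nor $HH'$.

(c) Those supported on a pair $(a,b)\in\mathscr E_0$, with $x^a=\varphi_I$ for some $|I|\le1$.

(d) Those supported on $H,H'$, with $x^{H'}=e_1$ and with $x^H$ one of
$$e_v+e_{\beta+v},\qquad e_v+e_{2\beta+v},\qquad e_{v+1}+e_{\beta+v}+e_{2\beta+v}\qquad(1\le v<\beta).$$

Put $\mathscr C=\mathscr C_0\cup\bigcup_\sigma\mathscr C_\sigma$. On $\mathscr C$, the monomial $\chi_\sigma=x^{A_\gamma}(J)\,x^{B_\gamma}(i)$ is the indicator of $\mathscr C_\sigma$.

**Lemma 5.3.** *The family $\mathscr C$ has cost $O(p^2s\log s)+(p\log s)^{O(1)}$.*

**Proof.** With $O(s\log s)$ gates we check whether the words of colors $A,B$ are unit vectors and, if so, read $J$ and $i$ from them. For each of the $p^2+4$ words, another $O(s\log s)$ gates compute its number of ones and its coefficient $\hat y(J)$. Within the same bound we check whether it is a $J$-word and whether it is some $\varphi_I$ with $|I|\le1$.

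Membership now depends only on these results, on $S$, and on the first $3\beta$ positions of the words of $H,H'$. It is decided by table look-up and arithmetic on $(p\log s)^{O(1)}$ bits, with tables of size $p^{O(1)}$. The same stage checks that $S$ has one group of each color. □

**Lemma 5.4.** *An $\mathscr E$-form that vanishes on $\mathscr C_0$ is given on each $\mathscr C_\sigma$ by*

$$F(x)=\alpha_\sigma+\eta\,h(x)-\sum_{(a,b)\in\mathscr E_0}\ \sum_{|I|\ge2}\hat x^a(I)\,\langle w_{abI},x^b\rangle,\tag{8}$$

*with $\alpha_\sigma,\eta\in\mathbb R$ and $w_{abI}\in\mathbb R^s$. Every choice of the parameters $(\alpha,\eta,w)$ arises from such a form.*

**Proof.** By (b), only main pairs and pairs of types $AB$ and $HH'$ contribute. The $AB$ terms give the independent constants $\alpha_\sigma$. Write $\eta_v=W_{HH'}(e_v,e_1)$. Vanishing on (d) means that $\eta_{\beta+v}=\eta_{2\beta+v}=-\eta_v$ and $\eta_{v+1}=2\eta_v$ for $v<\beta$. So the $HH'$ term equals $\eta_1h(x)$.

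For a main pair define $w_{abI}$ by $W_{ab}(\varphi_I,\cdot)=-\langle w_{abI},\cdot\rangle$. Vanishing on (c) means that $w_{abI}=0$ for $|I|\le1$. Since the $\varphi_I$ form a basis, the other $w_{abI}$ are unrestricted. □

Call $w_{abI}$ *bounded* if its entries have absolute value at most $8s^2M^{\ell}$, where $\ell$ is the level of $(a,b,I)$.

**Lemma 5.5.** *Let $\eta=1$ in (8), and let $\sigma=(\gamma,J,i)$ have level $\ell$. If all $w_{abI}$ of level less than $\ell$ are bounded, then on $\mathscr C_\sigma$*

$$\frac{F(x)-\alpha_\sigma}{M^\ell}=\sum_{(a,b)\in\gamma}\Big[k_a^2+\theta_ik_a-k_a\frac{\langle w_{abJ},x^b\rangle}{M^\ell}\Big]+\varepsilon(x),\qquad|\varepsilon(x)|\le\frac14.\tag{9}$$

**Proof.** Consider a nonzero term of the double sum in (8) that is not displayed in (9). By Lemmas 5.1 and 5.2, either its pair is in $\gamma$ and $I\subsetneq J$, or its pair is shorter than those of $\gamma$. In both cases its level is at most $\ell-1$. There are at most $p^6s$ such terms, each of absolute value at most $s\cdot s\cdot8s^2M^{\ell-1}$. The choice of $M$ gives the bound. □

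A *key* $D$ assigns to each triple $(a,b,J)$, where $(a,b)\in\mathscr E_0$ and $|J|\ge2$, a permutation $\pi$ of $[s]$ and odd integers $q_1,\dots,q_s$ between $1$ and $2^{|J|-1}-1$. We suppress the triple from this notation. Put $q_0=0$, and let $Y_i$ be the indicator of $\{\pi(1),\dots,\pi(i)\}$. A configuration in $\mathscr C_{(\gamma,J,i)}$ *displays* $D$ if

$$k_a=q_i\quad\text{and}\quad x^b=Y_i\qquad\text{for all }(a,b)\in\gamma.$$

By Lemma 5.1, each $\mathscr C_\sigma$ contains such a configuration.

**Lemma 5.6.** *For every key $D$ there is a function (8) with $\eta=1$ that is nonnegative on each $\mathscr C_\sigma$, has a zero in each $\mathscr C_\sigma$, and vanishes there only at configurations displaying $D$.*

**Proof.** For a triple of level $\ell$ set

$$w_{abJ}(\pi(i))=M^\ell(\delta_i+2q_i-2q_{i-1}).\tag{10}$$

Since $|2q_i-2q_{i-1}|\le s$, this vector is bounded and its entries decrease strictly along $\pi$. If $x^b$ has $i$ ones, then

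$$M^{-\ell}\langle w_{abJ},x^b\rangle=\theta_i+2q_i-\Delta,$$

where $\Delta=0$ if $x^b=Y_i$ and $\Delta\ge1$ otherwise. The corresponding bracket in (9) is

$$(k_a-q_i)^2+k_a\Delta-q_i^2.$$

It equals $-q_i^2$ when $k_a=q_i$ and $x^b=Y_i$. In all other cases it is larger by at least 1, because $k_a\ge0$ and $q_i\ge1$. The error in (9) varies by at most $1/2$, so every minimizer of $F$ on $\mathscr C_\sigma$ displays $D$. Choose $\alpha_\sigma$ to make the minimum zero. □

**Lemma 5.7.** *Let a function (8) with $\eta=1$ be nonnegative on every $\mathscr C_\sigma$. There is at most one key $D$ such that every $\mathscr C_\sigma$ contains a zero displaying $D$.*

**Proof.** Let $D$ be such a key. We prove by induction on the level $\ell$ of $(a,b,J)$ that

$$\big|M^{-\ell}\langle w_{abJ},Y_i\rangle-\theta_i-2q_i\big|\le\tfrac32\qquad(1\le i\le s).\tag{11}$$

Note first that (11), with $Y_0=0$, gives by subtraction

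$$\big|M^{-\ell}w_{abJ}(\pi(i))-\delta_i\big|\le s+3\le2s,\tag{12}$$

so that $w_{abJ}$ is bounded. The induction hypothesis therefore allows us to use (9) at level $\ell$. At the lowest level there is no hypothesis to check.

Let $\gamma$ be the bundle of $(a,b)$, and take a zero $x\in\mathscr C_{(\gamma,J,i)}$ displaying $D$. By Lemma 5.1 we may replace $x^a$ by a $J$-word with $k_a=q_i\pm1$. After updating $x^H$ we obtain another member of the same set, where $F\ge0$. By (9),

$$0\le1\pm\big(2q_i+\theta_i-M^{-\ell}\langle w_{abJ},Y_i\rangle\big)+\tfrac12 .$$

The two signs give (11).

The $\delta_i$ are $8s$ apart, so (12) determines $\pi$ from $w$. The possible values of $2q_i$ are 4 apart, so (11) then determines $q_i$. □

**Theorem 5.8.** *Let $s$ be large with $3\beta\le s$, let $G$ be a host graph for $\mathscr C$ and $\mathscr E$, and let $P$ be a polytope with a face affinely isomorphic to $\operatorname{COR}(G)$. Then*

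$$f_j(P)\ge\big(s^{3/2}/12\big)^{|\mathscr E_0|s^2}\qquad\text{whenever }48p^5s^2\le j<\dim P.$$

**Proof.** We may assume $\mathscr E_0\neq\emptyset$. Let $\Omega$ be the face given by Theorem 4.1. Fix a key $D$. Lemmas 5.4 and 5.6 give an $\mathscr E$-form $F$ that is nonnegative on $\Omega$ and vanishes over $\mathscr C_0$.

(i) *A small face for $D$.* On $\Omega$ impose $F$ and $1-\sum_\sigma\chi_\sigma$. This leaves the zeros of $F$ over $\bigcup_\sigma\mathscr C_\sigma$. Let $\psi$ be a linear function of the variables that is injective on $\Omega$, and let $\psi_\sigma$ be its minimum among the remaining points over $\mathscr C_\sigma$. Impose $\psi-\sum_\sigma\psi_\sigma\chi_\sigma$. The resulting face $T_D$ has exactly one vertex over each $\mathscr C_\sigma$, and that vertex displays $D$. Its dimension is less than the number of tests, which is at most $48p^5s^2$.

(ii) *A facet for $D$.* By (P2), $F|_\Omega$ is a sum of generators of extreme rays. Each summand vanishes wherever $F$ does. By Theorem 4.1 it is an $\mathscr E$-form, and by Lemma 5.4 it has the form (8). Choose the parameters of the summands so that they add up to those of $F$; this can be done by defining those of the last summand by subtraction. Some summand then has $\eta>0$, and we scale it to $\eta=1$.

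Its zero set is a facet of $\Omega$ containing $T_D$. By Lemma 5.7 it contains no $T_{D'}$ with $D'\ne D$. By (P3), there is a facet $\Phi_D$ of $P$ with the same two properties.

(iii) *Counting.* Choose a $j$-dimensional face between $T_D$ and $\Phi_D$. By (ii), different keys give different faces. Since $\sum_{J\subseteq[\rho]}(|J|-2)=s(\rho/2-2)$, the number of choices in a key for each pair of $\mathscr E_0$ is

$$\prod_{|J|\ge2}\Big(s!\;2^{(|J|-2)s}\Big)\ \ge\ (s/e)^{s(s-\rho-1)}\big(\sqrt s/4\big)^{s^2}\ \ge\ \big(s^{3/2}/12\big)^{s^2}$$

for large $s$. □

## 6. The number of facets

We can now prove the main result. Its case $c=n$, $j=d-1$ gives (1).

**Theorem 6.1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le c\le n$ and $d=\binom n2$. Then for $n^2/\log n\le j\le d-1$,*

$$\Big(\frac{n^{3/2}}{C(\log n)^9}\Big)^{d}\ \le\ f_j\big(\operatorname{conv}(\mathscr R_{n,c})\big)\ \le\ \big(Cn^{3/2}\big)^{d}.\tag{13}$$

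**Proof.** The upper bound is Theorem 3.1. For the lower bound, let $s$ be the power of two with

$$n/(\log n)^6\le s<2n/(\log n)^6.$$

For all $p\le2(\log n)^2$ and large $n$ we have $3\beta\le s$ and $48p^5s^2\le n^2/\log n$. By Lemma 5.3, the auxiliary groups and the required control variables together use

$$O(p^{5/2}s+p^2s\log s)+(\log n)^{O(1)}\le C_1n/\log n\tag{14}$$

variables, where $C_1$ is absolute.

Let $p$ be the largest integer with $p^3s\le n-2-C_1n/\log n$. Then $p\le(\log n)^2$, $p=\Theta((\log n)^2)$, and $p^3s=n(1-O(1/\log n))$. Let $\mathscr E$ consist of all pairs of groups of different colors. By (14), $K_{n-2}$ is a host graph, and

$$|\mathscr E_0|s^2=\tfrac12p^3(p^3-p)s^2=d\,\big(1-O(1/\log n)\big).$$

Apply Lemma 2.1 and Theorem 5.8. Since $s^{O(1/\log n)}=O(1)$ and $s^{3/2}\ge n^{3/2}/(\log n)^9$, we obtain (13). □

Allowing nonlinear conditions does not shorten the characterization, if each is counted with its degree.

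**Corollary 6.2.** *Among all descriptions of $\operatorname{conv}(\mathscr R_n)$ by Boolean combinations of polynomial inequalities in the entries $r_{ij}$, $i<j$, the least possible sum of the degrees is $n^{(3/4+o(1))n^2}$.*

**Proof.** The facet inequalities attain this value. In any description we may discard zero polynomials. At each boundary point some remaining polynomial vanishes, since otherwise all signs would be locally constant. The product of the polynomials thus vanishes on every facet, and is divisible by the equation of every facet hyperplane. Its degree is at least the number of facets. □

For two observers with $n$ two-outcome measurements each, the polytope of local correlations is affinely isomorphic to $\operatorname{COR}(K_{n,n})$ [13]. Its facets are the tight Bell inequalities.

**Theorem 6.3.** *For large $n$ and $n^2/\log n\le j\le d-1$, the bounds (13) also hold for $f_j(\operatorname{COR}(K_{n,n}))$, where now $d=n^2+2n$.*

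**Proof.** The upper bound is again Theorem 3.1. Take $s$ and $C_1$ as above, and let $p$ be the largest integer with $\lceil p^3/2\rceil s\le n-C_1n/\log n$. Then $p\le2(\log n)^2$.

Divide the main groups as evenly as possible between a left and a right side. Put the colors $A,H$ on the left and $B,H'$ on the right. Let $\mathscr E$ consist of the pairs of groups of different colors on opposite sides. Then

$$|\mathscr E_0|s^2=\big(p^6/4-O(p^4)\big)s^2=d\,\big(1-O(1/\log n)\big).$$

Let $G$ be the host graph with just the required number of control variables in which two data variables are adjacent exactly when they lie on opposite sides. By (14), each side of $K_{n,n}$ has room for its data variables and for a copy of every control variable. Impose $(\xi-\xi')^2$ for the two copies of each control variable, and set unused variables to zero. On this face $Q(K_{n,n})$ restricts to exactly $Q(G)$, so the face is affinely isomorphic to $\operatorname{COR}(G)$. Theorem 5.8 gives the lower bound as before. □

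## 7. Conclusions

On three points, a decomposable similarity relation is characterized by three nonnegativity conditions and three max-$\triangle$ inequalities. On $n$ points the corresponding list has $n^{(3/4+o(1))n^2}$ members, and limiting the number of clusters to any $c\ge2$ does not change the exponent. We have determined the size of this list, but have not described all of its members.

Two questions remain. One is whether the factor $(\log n)^9$ in (13) can be removed. The other is to find the exponent of $f_j$ for $j=n^\lambda$ with $1<\lambda<2$. These faces contain relations that can be decomposed into far fewer than $\binom n2$ hard partitions.
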